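# Single-Shot Quantum Advantage for Sensing Classical Fields with Arbitrarily Weak Squeezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cotler, Danielson and Kannan showed that two-mode squeezed probes with Bell readout can score matched-filter templates of an $n$-mode classical field in a number of shots independent of $n$, whereas entanglement-free sensors need exponentially many. Their separation uses squeezing $r=\Theta(\log n)$ and a template disclosed after the data are taken. We prove a separation of one shot versus $2^{\Omega(n)}$ shots at every fixed $r>0$, for a single bounded property announced in advance. It holds exactly when the Bell readout noise, including loss, is below the heterodyne level. The estimator runs in polynomial time. The lower bound allows unlimited energy, probes entangled across shots, and collective measurements. We also prove a one-shot separation at the same noise threshold for Fourier-domain matched filtering with a known template bank. The proofs combine secret-sharing codes with an exact simulation of every idler-free sensor from coherent states.

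## I. Introduction

A fluctuating classical field that drives a set of optical or microwave modes displaces them randomly in phase space. To sense the field is to learn features of this random displacement. Pairing each mode with an entangled idler lowers the readout noise in both quadratures. Cotler, Danielson and Kannan [1] call the task Quantum Signal Learning (QSL) and the entangled protocol Bell QSL.

Their separation from all entanglement-free sensors [1, Theorem 2] builds on Oh et al. [2] and concerns matched filtering on $n$ modes. Entanglement-free protocols need $\Omega(3^n)$ shots, while Bell QSL with squeezing $r$ scores $M$ templates to accuracy $\epsilon$ in
$$O\big(\exp(2.06\,e^{-2r}n)\,\epsilon^{-2}\log M\big)$$
shots. This cost is independent of $n$ when $r\ge\frac12\log n$.

The result has two restrictions. First, at fixed squeezing or fixed loss both bounds are exponential, and one is only a fixed power of the other. The same holds for the recent extension to stationary signals [4]. Second, the lower bound needs the template to be disclosed after data collection. A template known in advance can be scored with one squeezed mode and homodyne detection.

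We show that a constant-versus-exponential separation needs neither growing squeezing nor a late query. Whenever Bell readout is less noisy than heterodyne readout, there are two known signals that Bell QSL tells apart in one shot and that no idler-free sensor tells apart in $2^{o(n)}$ shots. We then carry the construction over to the Fourier scores of [1].

The difficulty is to control all probes at once, including non-Gaussian probes of unlimited energy. We do this with an exact identity. If the signal contains one unit of Gaussian noise, its action on any probe is reproduced by an amplifier fed with the *transposed* probe and a coherent state that carries the signal. Without an idler, the transposed probe is a physical state, so the sensor learns no more than a receiver of that coherent state. A moment calculation shows that Bell QSL learns more, and coding makes the gap exponential.

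## II. Quantum Signal Learning with Noisy Readout

A signal is a probability law $P$ on $\mathbb C^n$. Each shot applies an independent copy of the channel
$$\mathcal E_P(\rho)=\mathbb E_{\alpha\sim P}\,D(\alpha)\rho D(\alpha)^\dagger ,$$
where $D(\alpha)$ is the displacement operator. Given a kernel $\psi$, the QSL problem is to estimate the property $\Psi(P)=\mathbb E_P\,\psi(\alpha)$. One shot of Bell QSL returns
$$\zeta=\alpha+Z,\qquad Z\sim\mathcal N_{\mathbb C}(0,\nu),\tag{1}$$
where $\nu=\mathbb E|Z_i|^2$ is the noise per mode. Without loss, $\nu=e^{-2r}$. A vacuum probe with heterodyne readout gives $\nu=1$.

**Definition 1 (Competing protocols).** A protocol is *entanglement-free* if each probe is a fresh $n$-mode state chosen from the classical record so far. Outputs may be stored and measured jointly.

A protocol is *idler-free* if it is run by a transmitter and a receiver who start in a product state and whose only quantum link is the signal channel from transmitter to receiver. Both have arbitrary quantum memories, and they may exchange classical messages freely.

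Neither class has an energy limit. The first contains the competitors of [1, 2]. The second contains the first and also allows probes entangled across shots.

## III. Quantum Advantage at Fixed Squeezing

### A. A Property Announced in Advance

**Theorem 1 (Single-shot advantage, informal).** *Fix $\nu<1$. There is a known kernel $\psi:\mathbb C^n\to[0,1]$ whose property Bell QSL estimates, for every signal, with $O(\epsilon^{-2})$ shots and polynomial-time processing. Every idler-free protocol needs $2^{\Omega(n)}/\epsilon^2$ shots. The lower bound already holds for mixtures of two known signals that one Bell shot distinguishes with error $2^{-\Omega(n)}$.*

The formal statement is Theorem 3 in App. D.1. It also shows that any protocol using $2^{o(n)}$ shots needs logarithmic negativity $\Omega(n)$ between the probe and the rest of the apparatus. Bell QSL at fixed $r$ uses $O(n)$.

### B. Matched Filtering

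In [1], the sinusoidal coefficients of a waveform are related to $\alpha$ by a linear bijection, so a prior over waveforms is a law $P$. The Fourier-domain score of a template is a value $\chi_P(\beta)$ of the characteristic function. We identify the template with the point $\beta\in\mathbb C^n$.

**Theorem 2 (Matched filtering at fixed squeezing, informal).** *Fix $\nu<1$. There are a known family of priors and a known bank of templates with $|\beta|^2\le n$ for which every entanglement-free protocol needs $2^{\Omega(n)}$ shots to reach constant accuracy. With high probability, Bell QSL finds all scores in one shot. For arbitrary mixtures of these priors it scores any $M$ templates in $O(\epsilon^{-2}\log M)$ shots.*

The formal statement is Theorem 4 in App. D.2. In both theorems the signals have at most two photons per mode on average.

### C. The Noise Threshold

The condition $\nu<1$ is necessary. For $\nu\ge1$, heterodyne readout followed by classical noise of variance $\nu-1$ reproduces (1) exactly.

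The condition tolerates heavy loss. Suppose the probe has transmissivity $T_1>0$ before the signal and the idler has transmissivity $T_2>0$. The Bell measurement reads $a-b^\dagger$, where $a$ and $b$ are the probe and idler modes, so
$$\nu=1+(T_1+T_2)\sinh^2r-\sqrt{T_1T_2}\,\sinh 2r .$$
This is below $1$ whenever $0<\tanh r<2\sqrt{T_1T_2}/(T_1+T_2)$.

A further transmissivity $T_3$ on both arms after the signal adds $(1-T_3)/T_3$ to $\nu$ [2]. If the competitor suffers this loss too, every $T_3>0$ is tolerated, because the loss can be moved before the signal by rescaling $\alpha$.

The squeezing may even tend to zero. By the explicit rate (4) below, any lossless $r=\omega(\log\log n/\log n)$ gives one shot versus $\exp(n^{1-o(1)})$.

## IV. Discussion

A fixed source of weakly squeezed light is enough for a constant-versus-exponential sensing advantage. The advantage also survives a decohering signal, since the two channels of Theorem 1 are entanglement breaking.

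The results are asymptotic and the signals are engineered. Our exponent is far smaller than the $\log3$ that [1] obtains with logarithmic squeezing, and we have not optimized it. The estimator of Theorem 2 uses knowledge of the family of priors, unlike that of [1] or of Theorem 1. As in [1], the sensor has no control during a shot. It remains open to find the best exponent at each $\nu$, and to find natural signals with the same behavior.

# Supplementary Information

## Appendix A: Related Work

**Learning displacement channels.** The closest results are [1, 2], the experiment [3], and the stationary-signal separation [4], which also treats probes entangled across time. For templates with $|\beta|^2=\Theta(n)$, their Bell upper bounds are exponential in $n$ at fixed readout noise. The modulated Gaussian in App. D.2 is the three-peak law of [2]. We prove the bound needed for a finite bank using a standard uncertainty relation for anticommuting observables [21].

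**Other sensing resources.** References [5, 6, 7] give separations from classical probes or from restricted Gaussian sensors. In particular, [5, Theorem 2] shows that high angular Fourier coefficients are hard to learn with classical probes. Our Lemma 2 uses the same kind of feature, but compares its cost with Gaussian readout just below the heterodyne level.

**Noise and channel discrimination.** Noise can destroy exponential learning advantages [8], and robust ones have recently been reported in other settings [9, 10]. Entanglement can help to distinguish entanglement-breaking channels [11], and every entangled state helps for some pair of channels [12]. Bounds by transposition appear in [13, 14]. Simulation of a channel from a program state is reviewed in [15]. Lemma 1 combines these last two ideas.

**Coding.** Amplifying a gap between two receivers is the idea of wiretap coding [16]. Sabapathy and Winter used codes of coherent states to hide data from Gaussian measurements [17]. The secret-sharing schemes in App. C.3 are standard [18, 19].

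## Appendix B: Preliminaries

Put $D(\alpha)=\exp\sum_i(\alpha_ia_i^\dagger-\bar\alpha_ia_i)$, $e_\beta(\alpha)=\exp(\alpha^\dagger\beta-\beta^\dagger\alpha)$ and $\chi_P(\beta)=\mathbb E_P\,e_\beta(\alpha)$. Then
$$D(\beta)D(\alpha)=e_\beta(\alpha)D(\alpha)D(\beta),\qquad \operatorname{tr}[\mathcal E_P(X)D(\beta)]=\chi_P(\beta)\operatorname{tr}[XD(\beta)].$$
A trace-class operator is determined by its traces against all $D(\beta)$.

Let $g_s$ be the density of $\mathcal N_{\mathbb C}(0,s)$, whose characteristic function is $e^{-s|\beta|^2}$. Let $\mathcal G_s$ be its displacement channel. The channel $\mathcal G_1$ is heterodyne detection followed by preparation of a coherent state:
$$\mathcal G_1(X)=\pi^{-n}\int d^{2n}y\,\langle y|X|y\rangle\,|y\rangle\langle y| .$$
Hence applying $\mathcal G_1$ or $\mathcal G_2=\mathcal G_1\circ\mathcal G_1$ to one part of a bipartite state makes it separable.

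Transposes are taken in the Fock basis, where $D(\beta)^{\mathsf T}=D(-\bar\beta)$. The partial transpose on a system $A$ is characterized by $\operatorname{tr}[\rho^{\mathsf T_A}(B^{\mathsf T}\otimes B')]=\operatorname{tr}[\rho(B\otimes B')]$ for bounded $B,B'$. The logarithmic negativity is $\log_2\|\rho^{\mathsf T_A}\|_1$. It vanishes on separable states.

The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is multiplicative and is at least the overlap of any two purifications. In finite dimension, some measurement has outcome laws $p,q$ with $F=\sum\sqrt{pq}$. Also $\|\rho-\sigma\|_1\le2\sqrt{1-F^2}$ (see [20]). Therefore
$$\|\rho^{\otimes N}-\sigma^{\otimes N}\|_1\le\sqrt{8N(1-F)} .\tag{2}$$

Let $\omega_P$ be the final state, including the classical record, of an $N$-shot protocol run on $P$. Let $\rho_t$ be its state just before shot $t$ when run on $P'$. Exchanging the channels one shot at a time gives
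$$\|\omega_P-\omega_{P'}\|_1\le\sum_{t=1}^N\big\|\big((\mathcal E_P-\mathcal E_{P'})\otimes\mathrm{id}\big)(\rho_t)\big\|_1 .\tag{3}$$
A test that is correct with probability $2/3$ under both signals requires $\|\omega_P-\omega_{P'}\|_1\ge2/3$.

## Appendix C: Signals That Require an Idler

### C.1 Reduction to coherent states

Let $\Lambda$ be a finitely supported law on $\mathbb C^n$. Define the state $\sigma_\Lambda=\mathbb E_{x\sim\Lambda}|x\rangle\langle x|$. Let $H_\Lambda$ be the law of
$$\alpha=\sqrt2\,x+W,\qquad x\sim\Lambda,\quad W\sim\mathcal N_{\mathbb C}(0,1)\ \text{independent}.$$

**Lemma 1 (Simulation by transposition).** *There is a channel $\mathcal A$, independent of $\Lambda$, such that*
$$\mathcal E_{H_\Lambda}(X)=\mathcal A(\sigma_\Lambda\otimes X^{\mathsf T})$$
*for all trace-class $X$. Consequently:*

1. *For any state $\rho$ of the probe $A$ and a memory,*
$$\big\|\big((\mathcal E_{H_\Lambda}-\mathcal E_{H_{\Lambda'}})\otimes\mathrm{id}\big)(\rho)\big\|_1\le\|\sigma_\Lambda-\sigma_{\Lambda'}\|_1\,\|\rho^{\mathsf T_A}\|_1 .$$
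2. *The output of an $N$-shot idler-free protocol run on $H_\Lambda$ is reproduced by a measurement of $\sigma_\Lambda^{\otimes N}$ that does not depend on $\Lambda$.*

*Proof.* Let $U$ be the two-mode squeezing unitary with $U^\dagger a_iU=\sqrt2\,a_i+b_i^\dagger$ for every $i$. Put $\mathcal A(Y)=\operatorname{tr}_b(UYU^\dagger)$. Then
$$U^\dagger(D(\beta)\otimes I)U=D(\sqrt2\beta)\otimes D(-\bar\beta)=D(\sqrt2\beta)\otimes D(\beta)^{\mathsf T}.$$
Moreover,
$$\operatorname{tr}[\sigma_\Lambda D(\sqrt2\beta)]=e^{-|\beta|^2}\,\mathbb E_\Lambda\, e_\beta(\sqrt2x)=\chi_{H_\Lambda}(\beta).$$
So both sides of the identity have trace $\chi_{H_\Lambda}(\beta)\operatorname{tr}[XD(\beta)]$ against $D(\beta)$, and they are equal.

With a memory present, the same calculation against $D(\beta)\otimes B'$ gives
$$(\mathcal E_{H_\Lambda}\otimes\mathrm{id})(\rho)=(\mathcal A\otimes\mathrm{id})(\sigma_\Lambda\otimes\rho^{\mathsf T_A})$$
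whenever $\rho^{\mathsf T_A}$ is trace class. Channels contract the trace norm, which proves part 1.

For part 2, modify the protocol as follows. Complex-conjugate the transmitter's initial state and all its Kraus operators. Replace each shot by the channel $Y\mapsto\mathcal A(\sigma_\Lambda\otimes Y)$. Leave the receiver unchanged. The result is a physical procedure that consumes $N$ copies of $\sigma_\Lambda$.

We claim that, for each classical transcript, its unnormalized state is the original one transposed on all systems that the transmitter currently holds. This is true initially. The receiver's operations preserve it. The transmitter's operations preserve it because $(KXK^\dagger)^{\mathsf T}=\bar KX^{\mathsf T}\bar K^\dagger$.

For a shot, let $\omega$ be the original state beforehand, and let $B$ and $B'$ act on the transmitter's and receiver's memories. After the shot, the trace of the modified state against $D(\beta)\otimes B^{\mathsf T}\otimes B'$ is
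$$\chi_{H_\Lambda}(\beta)\operatorname{tr}[\omega\,(D(\beta)\otimes B\otimes B')].$$
This is also the trace of the original state after the shot against $D(\beta)\otimes B\otimes B'$, which proves the claim. Partial transposition preserves the trace, so the two transcripts have the same law. ∎

### C.2 Hiding one bit

Fix $0<\nu<1$ and put
$$\mu=\frac{1+\nu}2,\qquad\theta=1-\mu\in(0,\tfrac12).$$
On the signal $H_\Lambda$, the rescaled Bell record $\xi=\zeta/\sqrt2$ equals $x$ plus $\mathcal N_{\mathbb C}(0,\mu)$ noise. We need messages that can be read from $\xi$ but not from $|x\rangle$.

**Definition 2 (Hiding code).** An *$(\ell,b,\eta)$-code* consists of finitely supported laws $\Lambda_w$ on $\mathbb C^\ell$, indexed by $w\in\{0,1\}^b$, and a decoder, such that:

- every coordinate satisfies $|x_i|^2\le1/4$;
- for each $w$, the decoder recovers $w$ from $\xi$ except with probability at most $\eta$;
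- the states $\sigma_w=\sigma_{\Lambda_w}$ satisfy $\|\sigma_w-\sigma_{w'}\|_1\le\eta$ for all $w,w'$.

A code can be lengthened by adding coordinates with $x_i=0$.

**Lemma 2 (One bit).** *For each $\eta\in(0,1)$ there is an $(\ell,1,\eta)$-code with $\log\ell\le C_\eta\,\theta^{-1}\log\theta^{-1}$, where $C_\eta$ depends only on $\eta$.*

*Proof.* Set
$$\kappa=16+6\log\frac1\eta,\quad j=\Big\lceil\frac\kappa\theta\Big\rceil,\quad\lambda=\frac\theta2,\quad p=\frac{\lambda^j}{j!},\quad\ell=\Big\lfloor\frac{\eta^2}{16p}\Big\rfloor .$$
Since $p\le4^{-j}\le e^{-\kappa}\le\eta^2/16$, we have $\eta^2/32\le\ell p\le\eta^2/16$. Also $\ell\le1/p\le(2j/\theta)^j$, which gives the stated bound on $\ell$.

To encode the bit $u$, draw each coordinate independently as $\sqrt\lambda\,e^{i\pi(2s+u)/j}$, with $s$ uniform in $\{0,\dots,j-1\}$. Every coordinate then satisfies $x_i^j=(-1)^u\lambda^{j/2}$.

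*Hiding.* Let $q_k=e^{-\lambda}\lambda^k/k!$. In one mode, averaging over $s$ removes the Fock matrix elements $(k,k')$ with $k\not\equiv k'\pmod j$. The remaining elements are $\sqrt{q_kq_{k'}}\,(-1)^{u(k-k')/j}$. This state is purified by
$$\sum_{k\ge0}\sqrt{q_k}\,(-1)^{u\lfloor k/j\rfloor}\,|k\rangle|k\bmod j\rangle .$$
The purifications for $u=0,1$ have overlap at least $1-2\sum_{k\ge j}q_k\ge1-2p$. By (2), the $\ell$-mode states satisfy $\|\sigma_0-\sigma_1\|_1\le4\sqrt{\ell p}\le\eta$.

*Decoding.* Read $u$ from the sign of $\sum_i\operatorname{Re}\xi_i^j$. Circular symmetry of the noise gives $\mathbb E\,\xi_i^j=(-1)^u\lambda^{j/2}$ and
$$\mathbb E|\xi_i|^{2j}=\sum_{k=0}^j\binom jk^2\lambda^k(j-k)!\,\mu^{j-k}\le j!\,\mu^j\sum_{k\ge0}\frac{(j\lambda/\mu)^k}{(k!)^2}\le j!\,\mu^je^{2\sqrt{j\lambda/\mu}} .$$
Now $\mu^j\le e^{-\theta j}$, $\lambda/\mu\le\theta$ and $\theta j\ge\kappa\ge16$. So the last expression is at most $j!\,e^{-\theta j/2}\le j!\,e^{-\kappa/2}$. By Chebyshev's inequality, the error probability is at most
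$$\frac{j!\,e^{-\kappa/2}}{\ell\lambda^j}=\frac{e^{-8}\eta^3}{\ell p}\le32e^{-8}\eta\le\eta .\qquad∎$$

The factor $\mu^j$ is the source of the advantage, and it is where $\nu<1$ is needed.

### C.3 Amplification

A *sharing scheme* of length $k$ and threshold $d$ assigns to each message a random string $c$ of $k$ symbols, subject to two conditions.

- **(S1)** For each message, any $d$ symbols of $c$ are independent and uniform.
- **(S2)** Strings assigned to different messages differ in more than $2d$ positions.

**Lemma 3 (Composition).** *An $(\ell,t,\eta)$-code with $\eta\le1$ and a sharing scheme for $b$-bit messages with $t$-bit symbols together give a $(k\ell,\,b,\,2^{k+1}\eta^{d+1})$-code.*

*Proof.* Encode the symbols of $c$ independently. To decode, first decode each block and then find the nearest string of the scheme. By (S2), failure requires at least $d+1$ wrong blocks. The blocks are independent given $c$, so this has probability at most $2^k\eta^{d+1}$.

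Let $\bar\sigma$ be the uniform average of the inner states $\sigma_a$, and put $\Delta_a=\sigma_a-\bar\sigma$. Then $\|\Delta_a\|_1\le\eta$, and the $\Delta_a$ average to zero. The state of a message is $\mathbb E_c\bigotimes_i(\bar\sigma+\Delta_{c_i})$. Expand the product. By (S1), each term with between $1$ and $d$ factors $\Delta$ has expectation zero. Each term with more such factors has norm at most $\eta^{d+1}$. So every message's state is within $2^k\eta^{d+1}$ of $\bar\sigma^{\otimes k}$. ∎

Let $\ell_0$ be the length given by Lemma 2 for $\eta=2^{-56}$.

**Proposition 1 (Codes of constant rate).** *For each integer $b\ge4$ there is a $(64\ell_0b,\,b,\,2^{-b})$-code. Sampling and decoding take a number of arithmetic operations polynomial in its length.*

*Proof.* Put $t=\lceil\log_2b\rceil+2$, so that $4\le t\le b$. We apply Lemma 3 twice.

*First scheme.* Let $G$ be a uniformly random $4t\times8t$ binary matrix. Share a $t$-bit message $w$ as $(w,y)G$, with $y\in\{0,1\}^{3t}$ uniform. Take threshold $\lfloor t/4\rfloor$.

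At most $2^{8t\,h_2(1/16)}\le2^{2.7t}$ vectors of length $8t$ have weight at most $t/2$, where $h_2$ is the binary entropy. Call these vectors light. Condition (S1) holds unless the last $3t$ rows of $G$ annihilate a nonzero light vector, which has probability at most $2^{-0.3t}$. Condition (S2) holds unless $(w,y)G$ is light for some $(w,y)\neq0$, which has probability at most $2^{-1.3t}$. These sum to less than $1/2$, so we can fix a good $G$.

Lemma 3 gives an $(8t\ell_0,\,t,\,2^{-5t})$-code, since $2^{8t+1}2^{-56t/4}\le2^{-5t}$.

*Second scheme.* Put $d=\lceil b/t\rceil$ and fix $4d\le2^t$ distinct points of $\mathbb F_{2^t}$. Form a polynomial of degree less than $2d$ whose upper $d$ coefficients hold the message and whose lower $d$ coefficients are uniform. The symbols are its values at the $4d$ points.

Any $d$ values are independent and uniform, by interpolation. Distinct polynomials differ at $2d+1$ or more of the points. So the scheme has threshold $d$.

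Lemma 3 now gives length $32\ell_0td\le64\ell_0b$ and error parameter
$$2^{4d+1-5t(d+1)}\le2^{-td}\le2^{-b}.$$

The first scheme is decoded by trying all $2^{4t}=O(b^4)$ strings. The second is a Reed–Solomon code, for which $d$ errors can be corrected in polynomial time. ∎

## Appendix D: Quantum Advantage Below the Heterodyne Noise Level

By Lemma 2, there is a universal constant $C$ such that
$$L:=\exp\Big(\frac{C}{1-\nu}\log\frac2{1-\nu}\Big)\ \ge\ 5000\,\ell_0\tag{4}$$
for all $0<\nu<1$. We write $H_w$ for $H_{\Lambda_w}$.

### D.1 A property announced in advance

**Theorem 3.** *Let $0<\nu<1$ and $n\ge L$. There are a kernel $\psi:\mathbb C^n\to[0,1]$ and signals $P_0,P_1$ with $\mathbb E|\alpha_i|^2\le3/2$ for which the following hold for all $0<\epsilon\le1/4$.*

1. *For every signal $P$, Bell QSL with noise $\nu$ estimates $\Psi(P)$ within $\epsilon$, with probability at least $1-\delta$, from $\lceil\log(2/\delta)/(2\epsilon^2)\rceil$ shots. One shot distinguishes $P_0$ from $P_1$ with error at most $2^{-n/L}$. Each shot is processed in $\mathrm{poly}(n)$ arithmetic operations.*
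2. *Any idler-free protocol that estimates $\Psi$ within $\epsilon$, with probability at least $2/3$ on every mixture of $P_0$ and $P_1$, uses*
$$N\ge\frac{2^{n/L}}{144\,\epsilon^2}.$$
3. *Any protocol with the same guarantee, whose probe has logarithmic negativity at most $E$ with the rest of the apparatus before each shot, uses $N\ge\frac23\,2^{n/L-E}$.*

*Proof.* Put $b=\lfloor n/(64\ell_0)\rfloor$ and $\eta=2^{-b}$. By (4), $\eta\le\min\{1/16,\,2^{-n/L}\}$. Take the code of Proposition 1, lengthened to $n$ modes. Pick two of its messages, call them $0$ and $1$, and set $P_u=H_u$. Then $\mathbb E|\alpha_i|^2=2\,\mathbb E|x_i|^2+1\le3/2$.

Let $f(\zeta)=1$ if the decoder returns message $1$ on $\zeta/\sqrt2$, and $f(\zeta)=0$ otherwise. Define $\psi=f*g_\nu$.

*Part 1.* By (1), $\mathbb Ef(\zeta)=\Psi(P)$ for every $P$. Hoeffding's inequality gives the shot count. The decoding guarantee gives $\Psi(P_0)\le\eta$ and $\Psi(P_1)\ge1-\eta$, which is the one-shot claim.

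*Part 2.* Let $P_\pm=(\frac12\mp2\epsilon)P_0+(\frac12\pm2\epsilon)P_1$. Then
$$\Psi(P_+)-\Psi(P_-)\ge4\epsilon(1-2\eta)>2\epsilon,$$
so the protocol distinguishes $P_+$ from $P_-$. Both signals have the form $H_\Lambda$. Their states $\sigma_\pm$ are the corresponding mixtures of $\sigma_0$ and $\sigma_1$, and they have finite rank.

Choose a measurement attaining $F=F(\sigma_+,\sigma_-)$. Let $p_0,p_1,p_\pm$ be its outcome laws on the four states. Then
$$1-F=\frac12\sum(\sqrt{p_+}-\sqrt{p_-})^2\le\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}=8\epsilon^2\sum\frac{(p_1-p_0)^2}{p_1+p_0}\le8\epsilon^2\eta .$$
The last step uses $\sum|p_1-p_0|\le\|\sigma_1-\sigma_0\|_1$. Part 2 of Lemma 1 and (2) now give $2/3\le8\epsilon\sqrt{N\eta}$, which is the claim.

*Part 3.* The protocol distinguishes $P_0$ from $P_1$. Part 1 of Lemma 1 and (3) give $2/3\le N2^E\eta$. ∎

### D.2 Fourier-domain matched filtering

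The Gaussian noise in $H_w$ damps its Fourier scores. We therefore add $m$ modes that carry a large score at one template, and use the code to say which template it is. Define
$$\Gamma=\tfrac{\sqrt{2\pi}}3\{1,i,-1,-i\}^m,\qquad Q_\gamma(\alpha)=g_2(\alpha)\big(1+\operatorname{Im}e_\gamma(\alpha)\big)\quad(\gamma\in\Gamma).$$
The modulation is odd in $\alpha$, so $Q_\gamma$ is a probability density with two photons per mode on average. A Gaussian integral gives
$$\operatorname{Im}\chi_{Q_{\pm\gamma}}(\gamma)=\pm\tfrac12\big(1-e^{-8|\gamma|^2}\big),\tag{5}$$
which exceeds $0.49$ in absolute value.

**Lemma 4 (An unknown template is invisible).** *For every $m$-mode state $\rho$ and uniform $\gamma\in\Gamma$,*
$$\mathbb E_\gamma\|(\mathcal E_{Q_\gamma}-\mathcal G_2)(\rho)\|_1\le e^{-m/25}.$$

*Proof.* Define
$$\mathcal M_\gamma(\rho)=\int d^{2m}\alpha\,g_2(\alpha)e_\gamma(\alpha)D(\alpha)\rho D(\alpha)^\dagger .$$
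Then $\mathcal E_{Q_\gamma}-\mathcal G_2=(\mathcal M_\gamma-\mathcal M_{-\gamma})/(2i)$. Since $\Gamma=-\Gamma$, it suffices to bound $\mathbb E_\gamma\|\mathcal M_{-\gamma}(\rho)\|_1$. With $h=\gamma/2$, the commutation relation for displacements gives
$$\mathcal M_{-\gamma}(\rho)=D(-h)\,\mathcal G_2\big(D(h)\rho D(h)\big)\,D(-h).$$

Let $\hat n$ be the total photon number, and let $\tau=2^{-m-\hat n}$ be the thermal state with one photon per mode. From $\mathcal G_2=\mathcal G_1\circ\mathcal G_1$ we get
$$\mathcal G_2(X)=\int d^{2m}y\,\operatorname{tr}(\Pi_yX)\,|y\rangle\langle y|,\qquad\Pi_y=\pi^{-m}D(y)\tau D(y)^\dagger ,$$
where $\int d^{2m}y\,\Pi_y=I$. Hence
$$\|\mathcal M_{-\gamma}(\rho)\|_1\le\int d^{2m}y\,\big|\operatorname{tr}[D(h)\Pi_yD(h)\rho]\big| .$$

Next, with $v=3h/\sqrt2$, we have the identity
$$D(h)\tau D(h)=e^{|v|^2/6}\,\tau^{1/2}D(v)\tau^{1/2}.$$
Indeed, between coherent states $\langle z'|$ and $|z\rangle$, both sides equal
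$$2^{-m}\exp\Big(-\tfrac12|z|^2-\tfrac12|z'|^2+\tfrac12z'^\dagger z+\tfrac32(z'^\dagger h-h^\dagger z)-\tfrac32|h|^2\Big).$$
Conjugating by $D(y)$ shows that the identity holds for $\Pi_y$ in place of $\tau$, up to a phase. The vector $v$ is uniform in $\frac{\sqrt\pi}2\{1,i,-1,-i\}^m$, so $|v|^2=\pi m/4$. Therefore
$$\|\mathcal M_{-\gamma}(\rho)\|_1\le e^{\pi m/24}\int d^{2m}y\,\big|\operatorname{tr}[D(v)\rho_y]\big|,\qquad\rho_y=\Pi_y^{1/2}\rho\,\Pi_y^{1/2}.\tag{6}$$
The positive operators $\rho_y$ do not depend on $\gamma$, and their traces integrate to $1$.

Finally,
$$|\operatorname{tr}[D(v)\rho_y]|^2=\operatorname{tr}\big[(D(v)\otimes D(-v))\,\rho_y^{\otimes2}\big].$$
The average of $D(v)\otimes D(-v)$ over $v$ is a tensor product of $m$ copies of $\frac12(\operatorname{Re}U+\operatorname{Re}V)$, where
$$U=D(\tfrac{\sqrt\pi}2)\otimes D(-\tfrac{\sqrt\pi}2),\qquad V=D(\tfrac{i\sqrt\pi}2)\otimes D(-\tfrac{i\sqrt\pi}2).$$
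Here $UV=-VU$. So $\operatorname{Re}U$ and $\operatorname{Re}V$ are anticommuting Hermitian contractions, and $(\operatorname{Re}U+\operatorname{Re}V)^2\le2$. Each factor thus has norm at most $2^{-1/2}$.

By the Cauchy–Schwarz inequality, $\mathbb E_\gamma|\operatorname{tr}[D(v)\rho_y]|\le2^{-m/4}\operatorname{tr}\rho_y$. Insert this in (6) and use $\frac{\log2}4-\frac\pi{24}>\frac1{25}$. ∎

**Theorem 4.** *Let $0<\nu<1$ and $n\ge L$. There are finitely many priors $P_w$ on $\mathbb C^n$ with $\mathbb E|\alpha_i|^2\le2$, and templates $\beta_w$ with $|\beta_w|^2\le n$, for which the following hold.*

1. *If $P$ is one of the $P_w$, one Bell shot with noise $\nu$ determines all its scores exactly with probability at least $1-2^{-n/L}$. If $P$ is any mixture of the $P_w$, then $O(\epsilon^{-2}\log(2M/\delta))$ shots estimate any $M$ scores within $\epsilon$ with probability at least $1-\delta$.*
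2. *Suppose an entanglement-free protocol knows the priors and the bank. Suppose that on every $P_w$, after its $N$ shots, it can estimate any requested score in the bank within $0.4$ with probability at least $2/3$. Then $N\ge2^{n/L}/6$. In particular, this bound applies to scoring the whole bank.*

*Proof.* Put $m=\lfloor n/(129\ell_0)\rfloor$, so that $m\ge18n/L$ by (4). Index $\Gamma$ as $\gamma_w$ with $w\in\{0,1\}^{2m}$. Take the code of Proposition 1 with $b=2m$, lengthened to $n-m$ modes. Define
$$P_w=H_w\otimes Q_{\gamma_w},\qquad\beta_w=(0,\gamma_w).$$

*Part 1.* Decoding the first $n-m$ modes gives a message $\hat w$ that equals $w$ except with probability at most $4^{-m}$. This proves the one-shot claim.

For mixtures, let $K_{ww'}=\Pr[\hat w=w'\mid w]$. Then $\|K-I\|_{\infty\to\infty}\le1/2$, so $\|K^{-1}\|_{\infty\to\infty}\le2$. Given a template $\beta$, let $\phi_\beta$ be $K^{-1}$ applied to the vector $(\chi_{P_w}(\beta))_w$. Then $|\phi_\beta(\hat w)|\le2$, and $\mathbb E\,\phi_\beta(\hat w)=\chi_P(\beta)$ for every mixture $P$. Hoeffding's inequality and a union bound give the shot count.

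*Part 2.* Take the reference signal $P_*=H_0\otimes g_2$, where $0$ is any fixed message. Then
$$\mathcal E_{P_w}-\mathcal E_{P_*}=(\mathcal E_{H_w}-\mathcal E_{H_0})\otimes\mathcal G_2+\mathcal E_{H_w}\otimes(\mathcal E_{Q_{\gamma_w}}-\mathcal G_2).$$
Apply this to an $n$-mode probe $\rho$.

For the first term, $(\mathrm{id}\otimes\mathcal G_2)(\rho)$ is separable across the two groups of modes. Part 1 of Lemma 1 bounds the trace norm by $4^{-m}$.

In the second term, $\mathcal E_{H_w}$ is $\mathcal G_1$ followed by a random displacement, which cannot increase the trace norm. The state $(\mathcal G_1\otimes\mathrm{id})(\rho)$ is separable and independent of $w$. By convexity and Lemma 4, the norm averaged over uniform $w$ is at most $e^{-m/25}$. Together,
$$\mathbb E_w\|(\mathcal E_{P_w}-\mathcal E_{P_*})(\rho)\|_1\le2e^{-m/25}.$$

When the protocol runs on $P_*$, its state before each shot is a mixture of probe–memory product states and does not depend on $w$. So (3) gives
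$$\mathbb E_w\|\omega_{P_w}-\omega_{P_*}\|_1\le2Ne^{-m/25}.$$

Let $\bar w$ be the index with $\gamma_{\bar w}=-\gamma_w$. By (5), an estimate of the score at $\beta_w$ within $0.4$ distinguishes $P_w$ from $P_{\bar w}$. Hence $\|\omega_{P_w}-\omega_{P_{\bar w}}\|_1\ge2/3$ for every $w$. Averaging over $w$ and using the triangle inequality gives $2/3\le4Ne^{-m/25}$. Therefore
$$N\ge\tfrac16\,e^{m/25}\ge\tfrac16\,2^{n/L}.\qquad∎$$
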